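\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\def\F{{\mathbf{F}}}
\def\CC{{\mathbb{C}}}
\def\ZZ{{\mathbb{Z}}}
\def\EE{{\mathbb{E}}}
\def\A{{\mathcal{A}}}
\def\HH{{\mathbf{H}}}
\def\bX{{\mathbf{X}}}
\def\bZ{{\mathbf{Z}}}
\def\rank{{\rm rank}}
\def\col{{\rm col}}
\def\gr{{\rm gr}}

\begin{document}

\title{On List-decodability of Random Rank Metric Codes\\ over Algebraic Constellations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats list decoding of rank metric codes whose entries lie in a fixed finite set $\A$ of algebraic numbers, such as a PSK or QAM constellation, with the rank taken over $\CC$. Over a finite field, codes of $m\times n$ matrices with $n\le m$ can approach the Singleton bound with small lists only when $n/m$ is small. We prove that this restriction disappears over $\A$. Firstly, for $0<R<1$, $0<\epsilon<1-R$, all large $n$ and every $m\ge n$, a random code of rate $R$ in $\A^{m\times n}$ is with high probability list decodable from a fraction $1-R-\epsilon$ of rank errors with list size $O_{\A}(\epsilon^{-15})$. The received word may be any complex matrix, and a further fraction $\Omega_{\A}(\epsilon^{16})$ of its entries may be corrupted arbitrarily. Secondly, if $|\A|$ is a power of a prime power $q$, random $\F_q$-linear codes reach the same radius with list size independent of $m$ and $n$. Finally, when the received word also has entries in $\A$, we determine the optimal asymptotic rate for every fixed list size. The results are combinatorial and concern exact rank.
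\end{abstract}

\section{Introduction}
A rank metric code is a set of matrices in which distance is measured by the rank of the difference. In network coding and cryptography, the entries belong to a finite field. In space-time coding, they are taken from a finite constellation $\A\subset\CC$, and the rank is computed over $\CC$ \cite{TSC}. For unique decoding the two settings behave alike. Both obey the Singleton bound, and optimal codes over finite fields can be lifted to optimal codes over many standard constellations \cite{LK}.

For list decoding over a finite field, Ding \cite{Ding} found that the shape of the matrices matters. If $n/m$ tends to $b\le1$, then the best rate at decoding radius $\rho n$ is $(1-\rho)(1-b\rho)$, which is below the Singleton bound $1-\rho$ unless $b=0$. We ask what the barrier is over a constellation. For constellations of algebraic numbers, the answer is $1-\rho$ for every shape, and it is approached with lists of constant size. For instance, square matrices at radius $n/2$ admit every rate below $1/2$, as against $1/4$ over a finite field.

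\subsection{Known results}
The related work falls into three groups.
\begin{itemize}
\item[(i)] Over $\F_q$, Ding \cite{Ding} proved that random codes of rate $R$ are $(1-R-\epsilon,O(1/\epsilon))$-list decodable when $n/m\le\epsilon$, and that $n/m=O_R(\epsilon)$ is necessary. The same paper shows that random $\F_q$-linear codes come within $\epsilon$ of the rate $(1-\rho)(1-b\rho)$ with list size $\exp(O(1/\epsilon))$. Guruswami and Resch \cite{GR} reduced this to $O(1/\epsilon)$. Random Gabidulin codes also reach the radius $1-R-\epsilon$ for thin matrices \cite{GXYZ}, and Yuan and Zhu \cite{YZ} obtain this for every $q$ with $m=O(n/\epsilon^2)$.
\item[(ii)] Suppose that $\A$ lies in a ring of algebraic integers and maps bijectively onto a residue field, as in the liftings of \cite{LK}. Reduction does not increase the rank, so the codes in (i) can be lifted as well. This gives the rate $(1-\rho)(1-b\rho)$ for received words over the same ring. We know of no earlier result that reaches the Singleton bound for square matrices.
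\item[(iii)] Bounding the size of a single ball is a problem on random matrices. A random $n\times n$ sign matrix is conjectured to have corank at least $k$ with probability $(1/2+o(1))^{kn}$; see \cite{HKSS}. For Bernoulli matrices, the sharp rate was found for $k=1$ in \cite{Tik}, for fixed $k$ in \cite{JSS}, and for $k=o(\sqrt{\log n})$ in \cite{SW}. Coding requires $k$ proportional to $n$. In that range, Hunter, Kwan, Sauermann and Sawhney \cite{HKSS} proved the bound $e^{-ckn}$ for some $c>0$, and Polavarapu \cite{Pol} treated more general independent real entries.
\end{itemize}

\subsection{Our results}
Let $\A$ be a fixed finite set of at least two algebraic numbers, let $n$ be sufficiently large, and let $m\ge n$ be arbitrary. We prove the following.
\begin{itemize}
\item[(i)] With high probability, a random code of rate $R$ in $\A^{m\times n}$ is $(1-R-\epsilon,O(\epsilon^{-15}))$-list decodable for all complex received words. This remains true if a fraction $\Omega(\epsilon^{16})$ of the entries is corrupted in addition (Theorem \ref{random}). No code does better than the radius $1-R$, and a list size $\Omega_R(1/\epsilon)$ is necessary as $\epsilon\to0$ (Proposition \ref{singleton}).
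\item[(ii)] If $\A$ is labelled by a vector space over $\F_q$, then random $\F_q$-linear codes reach the same radius with list size $\exp(O(\epsilon^{-15}))$ (Theorem \ref{linear}).
\item[(iii)] If the received word must lie in $\A^{m\times n}$, then the optimal rate for a fixed list size $L$ and radius $\rho<\frac{L}{L+1}$ is $1-\frac{L+1}{L}\rho+o(1)$ (Theorem \ref{exact}).
\end{itemize}
Over a finite field, one bounds the volume of a ball and takes a union bound over the centers. Here the centers form a continuum, and this is the main difficulty. Even with a sharp volume bound, counting the distinct balls through zero patterns \cite{RBG} gives only lists of size $O(mn/\epsilon)$. Rounding the center does not work either, because (i) is false for approximate rank (Remark \ref{noise}). We show instead that a center with few free parameters captures hardly more matrices than the largest ball (Theorem \ref{main}). The proof alternates between locating the error space approximately and turning approximate linear relations into exact ones. The latter step uses the polynomial Freiman--Ruzsa theorem \cite{GGMT}.

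\subsection{Organization}
Section II fixes notation, gives the upper bounds on the rate, and collects facts on entropy. Section III counts matrices of low rank over $\A$. Section IV contains the main counting theorem. It is applied to random codes in Section V and to random linear codes in Section VI. Section VII lists open problems.

\section{Preliminary}
\subsection{Rank Metric Codes}
Throughout, $\A\subset\CC$ is a set of $Q\ge2$ algebraic numbers. Scaling does not change ranks, so we assume that $\A$ lies in the ring of integers $\mathcal O$ of a number field $K\subset\CC$ of degree $g$. Implied constants depend only on $\A$ unless stated otherwise, and $\log$ is to base $2$. The column space of a complex matrix $X$ is $\col(X)$. For a subspace $T$, we write $X\bmod T$ for the list of columns of $X$ modulo $T$.

A rank metric code over $\A$ is a set $C\subseteq\A^{m\times n}$, where $n\le m$. Its rate is $\frac{\log_Q|C|}{mn}$.

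\begin{defn}[Rank Metric Ball]
For $Y\in\CC^{m\times n}$ and $r,\tau\ge0$, let $B_\tau(Y,r)$ be the set of $X\in\A^{m\times n}$ such that $X-Y$ is the sum of a complex matrix of rank at most $r$ and a complex matrix with at most $\tau mn$ nonzero entries. The ordinary ball is $B(Y,r):=B_0(Y,r)$.
\end{defn}

\subsection{List Decoding}
\begin{defn}
A code $C\subseteq\A^{m\times n}$ is $(\rho,L)$-list decodable if $|B(Y,\rho n)\cap C|\le L$ for all $Y\in\CC^{m\times n}$.
\end{defn}

The usual upper bounds from the Hamming metric apply to the columns. The second one below is the generalized Singleton bound of Shangguan and Tamo \cite{ST}.

\begin{prop}\label{singleton}
Let $0\le r\le n$ be an integer, and suppose that $|B(Y,r)\cap C|\le L$ for all $Y\in\A^{m\times n}$. Then $|C|\le LQ^{m(n-r)}$. Also, $|C|\le LQ^{m(n-(L+1)t)}$ for every integer $0\le t\le\min\{\frac rL,\frac n{L+1}\}$.
\end{prop}
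\begin{proof}
If the first bound fails, then $L+1$ codewords agree outside $r$ columns, and any of them is a center for all. If the second fails, then $L+1$ codewords agree outside $L+1$ groups of $t$ columns. Let $Y$ have their common columns, and let it copy the $i$-th codeword on the $i$-th group. Then $Y$ differs from each of them in at most $Lt\le r$ columns.
\end{proof}

Hence a fixed rate above $1-\rho$ forces lists of size $Q^{\Omega(mn)}$. For fixed $L$, the rate is at most $\max\{0,1-\frac{L+1}L\rho\}+o(1)$. In particular, a positive rate $1-\rho-\epsilon$ requires $L\ge\rho/\epsilon$ when $n$ is large.

\subsection{Entropy}
All random variables take finitely many values. We write $\HH$ for entropy in bits and put $\HH_Q=\HH/\log Q\le\HH$. We use two standard facts. Shearer's lemma \cite{CGFS} says that if each coordinate lies in $k$ of the sets $I_1,\dots,I_t$, then every set $\mathcal B$ of strings satisfies $|\mathcal B|^k\le\prod_j|\mathcal B_{I_j}|$, where $\mathcal B_I$ is the projection to $I$. Next, every random vector $Z\in\ZZ^N$ satisfies
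\begin{equation}\label{gauss}
\HH(Z)\le\tfrac12\log\det\big(2\pi e(\EE ZZ^T+I)\big).
\end{equation}
To see this, add an independent uniform point of $[-\frac12,\frac12]^N$ and compare with a Gaussian vector.

For laws $\nu,\nu'$ on $G=\F_2^s$, take independent samples $x,x'$ and put $d[\nu;\nu']=\HH(x+x')-\frac12\HH(x)-\frac12\HH(x')$. This quantity is nonnegative and obeys the triangle inequality. The polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite[Theorem 1.8]{GGMT} gives a subgroup $F\le G$ whose uniform law $u_F$ satisfies $d[\nu;u_F]\le11\,d[\nu;\nu']$. We need a conditional form of it.

\begin{lem}\label{pfr}
Let $(\xi,\omega)$ and $(\xi',\omega')$ be independent and identically distributed, with $\xi\in G=\F_2^s$. Put $\Delta=\HH(\xi+\xi'\mid\omega,\omega')-\HH(\xi\mid\omega)$. Then some subgroup $F\le G$ satisfies
$$\HH(\xi\bmod F\mid\omega)\le24\Delta,\qquad\log|F|\le\HH(\xi\mid\omega)+24\Delta.$$
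\end{lem}
\begin{proof}
Let $\nu_\omega$ be the law of $\xi$ given $\omega$, so that $\Delta=\EE\,d[\nu_\omega;\nu_{\omega'}]$. Choose $\omega_0$ with $\EE\,d[\nu_\omega;\nu_{\omega_0}]\le\Delta$, and then $\omega_1$ with $d[\nu_{\omega_1};\nu_{\omega_0}]\le\Delta$. The cited theorem gives $F$ with $d[\nu_{\omega_0};u_F]\le11\Delta$. Thus $\EE\,d[\nu_\omega;u_F]\le12\Delta$. For $x$ of any law $\nu$, we have
$$d[\nu;u_F]=\HH(x\bmod F)+\tfrac12\big(\log|F|-\HH(x)\big).$$
Since $\HH(x)\le\HH(x\bmod F)+\log|F|$, both $\HH(x\bmod F)$ and $\log|F|-\HH(x)$ are at most $2d[\nu;u_F]$. Now average over $\omega$.
\end{proof}

\section{Matrices of Low Rank}
In this section we bound the ball around the zero matrix by reducing modulo a large prime. The first lemma is modelled on the theorem of Rao and Yehudayoff \cite{RY} for the standard inner product over the integers. Its proof combines an encoding argument like theirs with Bourgain's use of H\"older's inequality \cite{Bou}.

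\begin{lem}\label{bilinear}
Let $p$ be a prime, let $\A_0\subseteq\F_p$ have size $Q$, and let $0<\epsilon<1$. The following holds for all large $r$. If $A,B\subseteq\A_0^r$ satisfy $|A||B|\ge Q^{(1+\epsilon)r}$ and $M\in GL_r(\F_p)$, then $u^TMv$ takes each value on at most a fraction $2/p$ of the pairs $(u,v)\in A\times B$.
\end{lem}
\begin{proof}
Put $\alpha=\epsilon/8$, and let $\theta>0$ be small in terms of $p$ and $\epsilon$. Reveal a uniform element $x\in A$ one coordinate at a time. Call a coordinate \emph{free} if, given the earlier ones, no value has probability above $1-\theta^2$. Call it \emph{exceptional} if it is not free and does not take its most likely value. By Markov's inequality, there are more than $\theta r$ exceptional coordinates with probability at most $\theta$.

The element $x$ is determined by its exceptional positions and by its values at the free and exceptional positions. Put $f=\log_Q|A|-\alpha r$. The number of elements with at most $f$ free and at most $\theta r$ exceptional coordinates is at most
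$$Q^{f+\theta r}\sum_{i\le\theta r}\binom ri\le|A|\,Q^{-\alpha r/2}.$$
Hence the set $A'$ of elements with more than $f$ free coordinates has size at least $(1-2\theta)|A|$. Let $\nu=1_{A'}/|A|$.

Now reveal $t$ independent uniform elements of $A$ in parallel. Call a position \emph{good} if it is free for at least $\alpha t$ of them. This is decided by the earlier positions. If all $t$ elements lie in $A'$, then at least $f-\alpha r$ positions are good. Since $p$ is prime, a law on $\F_p$ with no atom above $1-\theta^2$ has all nontrivial Fourier coefficients bounded by some $\lambda(p,\theta)<1$. Fix $t$ with $1/p+\lambda^{\alpha t}\le p^{-(1-\alpha)}$. At a good position, the sum of the $t$ elements then takes any given value with conditional probability at most $p^{-(1-\alpha)}$. Therefore
$$\|\nu^{*t}\|_\infty\le p^{-(1-\alpha)(f-\alpha r)}\le p^{3\alpha r-\log_Q|A|}.$$
Let $\tilde\nu$ be the convolution of $\nu^{*t}$ with its reflection. Then $\|\tilde\nu\|_2^2$ obeys the same bound. Define $\mu$ and $\tilde\mu$ from $B$ in the same way.

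Let $\chi$ be a nontrivial character of $\F_p$. We apply H\"older's inequality in each variable, and then the Cauchy--Schwarz inequality and Parseval's identity. This gives
$$\Big|\sum_{u,v}\nu(u)\mu(v)\chi(u^TMv)\Big|^{4t^2}\le\Big|\sum_{u,v}\tilde\nu(u)\tilde\mu(v)\chi(u^TMv)\Big|\le p^{r/2}\|\tilde\nu\|_2\|\tilde\mu\|_2\le p^{-\epsilon r/8}.$$
By Fourier inversion, each value has probability at most $1/p+o(1)+4\theta\le2/p$.
\end{proof}

\begin{prop}\label{lowrank}
For every $\epsilon>0$, all large $n$ and all $s\ge0$, at most $Q^{sn+\epsilon n^2}$ matrices in $\A^{n\times n}$ have rank at most $s$.
\end{prop}
\begin{proof}
We may assume that $\epsilon<1$, and it suffices to prove the bound with $2\epsilon$ in place of $\epsilon$. The field $K$ has infinitely many primes of degree one. So there are a prime $p\ge2Q^{1+1/\epsilon}$ and a ring homomorphism $\mathcal O\to\F_p$ that is injective on $\A$. Let $\A_0$ be the image of $\A$. Reduction does not increase the rank, so we count the matrices over $\A_0$ of each rank $r\le s$. The case $r=n$ is trivial. For $r<n$, at the cost of a factor $4^n$, we may assume that the matrix is
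$$\begin{pmatrix}G&V\\U&UG^{-1}V\end{pmatrix},\qquad G\in GL_r(\F_p).$$
If $r\le\epsilon n$, there are at most $Q^{2rn}\le Q^{rn+\epsilon n^2}$ such matrices.

Let $r>\epsilon n$ and fix $G$. Form a bipartite graph on two copies of $\A_0^r$, joining $u$ to $v$ when $u^TG^{-1}v\in\A_0$. Every row of $U$ is joined to every column of $V$. We use the container procedure of Kleitman and Winston \cite{KW}. Start with $B=\A_0^r$. While some row of $U$ has at most $(2Q/p)|B|$ neighbors in $B$, record this row and replace $B$ by those neighbors. The set $B$ always contains the columns of $V$, and $2Q/p\le Q^{-1/\epsilon}$. So at most $\epsilon r$ rows are recorded.

At the end, let $A$ be the set of all $u\in\A_0^r$ with more than $(2Q/p)|B|$ neighbors in $B$. It contains the rows of $U$, and Lemma \ref{bilinear} gives $|A||B|<Q^{(1+\epsilon)r}$. The matrix $G$ and the recorded rows determine $A$ and $B$. The number of matrices is therefore at most
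$$Q^{r^2}\cdot(n+1)Q^{\epsilon r^2}\cdot Q^{(1+\epsilon)r(n-r)}\le(n+1)Q^{rn+\epsilon n^2}.$$
Summing over $r\le s$ finishes the proof.
\end{proof}

\section{Balls with Moving Centers}
We now let the centers range over an affine space. Our main counting result is the following.

\begin{thm}\label{main}
There is a constant $c=c(\A)\in(0,1)$ with the following property. Let $0<\epsilon<1$, $n\ge n_0(\A,\epsilon)$, $L\ge1$ and $r\ge0$. Let $\mathcal Y$ be an affine subspace of $(\CC^{n\times n})^L$ of dimension at most $c\epsilon^{15}Ln^2$. Then there are at most
$$Q^{L(rn+\epsilon n^2)}$$
tuples $(X_1,\dots,X_L)\in(\A^{n\times n})^L$ for which some $(Y_1,\dots,Y_L)\in\mathcal Y$ satisfies $\rank(X_l-Y_l)\le r$ for all $l$.
\end{thm}

The proof describes such a tuple with few symbols. Suppose that the columns of $X_l$ are already known modulo a subspace $T_l$. Lemma \ref{cluster} cheaply locates them near cosets of a space whose dimension is about that of the intersection of $T_l$ with the error space. Lemma \ref{round} cheaply replaces these approximate cosets by exact ones. We repeat the two steps until $T_l$ is almost contained in the error space.

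\subsection{Approximate Location}
The next lemma is a metric version of the linear independence argument for zero patterns in \cite{RBG}. Distances between vectors are Euclidean.

\begin{lem}\label{cluster}
For every $a\ge1$ there is $c_a>0$ such that the following holds. Let $\gamma,\eta\in(0,\frac12)$ and $n\ge4/\gamma$. Let $\mathcal Y$ be an affine subspace of $(\CC^{n\times n})^M$ of dimension at most $\delta Mn^2$, where
$$\delta=\frac{c_a\gamma}{\log(1/\eta)+1/\gamma}.$$
For $1\le i\le M$, fix a set $\A_i$ of $Q$ complex numbers of modulus at most $a$, subspaces $S_i,T_i\subseteq\CC^n$, and a set $J_i$ of column indices. Let $\mathcal X\subseteq\prod_i\A_i^{n\times n}$ satisfy two conditions.
\begin{itemize}
\item[(a)] The columns of $X_i$ indexed by $J_i$, and $X_i\bmod T_i$, are the same for all $(X_i)\in\mathcal X$.
\item[(b)] To each $(X_i)\in\mathcal X$ is attached $(Y_i)\in\mathcal Y$ such that each $V_i:=S_i+\col(X_i-Y_i)$ is spanned by $S_i$ and the columns of $X_i-Y_i$ indexed by $J_i$.
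\end{itemize}
Then $\mathcal X$ splits into at most $Q^{4\gamma Mn^2}$ classes with the following property. For each class there are $(X_i')\in\mathcal X$ and subspaces $U_i\subseteq\CC^n$ such that, for every member $(X_i)$ of the class, all columns of $X_i-X_i'$ are within $\eta\sqrt n$ of $U_i$, and
$$\sum_i\dim U_i\le\sum_i\dim(V_i\cap T_i)+2\gamma Mn.$$
\end{lem}
\begin{proof}
For a matrix $X$ with columns $x_j$, let $\gr(X)\subseteq\CC^n\oplus\CC^n$ be spanned by the vectors $v_j(X)=(e_j,x_j/\sqrt n)$. For a subspace $V\subseteq\CC^n$, put $\overline V=0\oplus V$. To each member of $\mathcal X$ attach the spaces
$$\Gamma_i=\gr(X_i)+\overline{V_i\cap T_i}=\big(\gr(Y_i)+B_i\big)\cap\Sigma_i,$$
where $B_i=\overline{S_i}+\langle v_j(X_i):j\in J_i\rangle$ and $\Sigma_i=\gr(X_i)+\overline{T_i}$. The equality holds because (b) gives $\gr(Y_i)+B_i=\gr(X_i)+\overline{V_i}$. By (a), the spaces $B_i$ and $\Sigma_i$ are the same for all members.

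Fix a basis of $B_i$ and a basis of the annihilator of $\Sigma_i$. To obtain a nonzero Pl\"ucker vector $w_i$ of $\Gamma_i$, wedge $\bigwedge_jv_j(Y_i)$ with a suitable subset of the first basis, and contract with a suitable subset of the second. We split $\mathcal X$ into at most $8^{nM}$ groups according to these subsets, and work in one group. There $\dim\Gamma_i$ is constant, and $w_i$ is a fixed vector-valued polynomial of degree at most $n$ in $Y_i$.

For two members of the group, let $\Theta_i$ be the sum of the squared sines of the principal angles between their spaces $\Gamma_i$ and $\Gamma_i'$. The normalized inner product of $w_i$ and $w_i'$ has modulus equal to the product of the cosines, which is at most $e^{-\Theta_i/2}$. Put
$$a_1=\sqrt{1+a^2},\qquad\kappa=\gamma\eta^2a_1^{-4/\gamma},\qquad P=\lceil2n/(\gamma\kappa)\rceil.$$
Call two members \emph{far} if $\sum_i\Theta_i>\gamma\kappa Mn$. For far members, the vectors $\bigotimes_iw_i^{\otimes P}$ have normalized inner product of modulus at most $e^{-Mn^2}$. These vectors are values of a polynomial of degree at most $MnP$ in $D=\dim\mathcal Y$ variables. So they lie in a space of dimension at most
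$$N_0=\binom{MnP+D}{D}\le\Big(\frac{12}{\gamma\kappa\delta}\Big)^{\delta Mn^2}\le2^{\gamma Mn^2}.$$
The last inequality holds for small $c_a$, since $\log(1/\kappa)=O_a(\log(1/\eta)+1/\gamma)$. If $N_0+1$ members were pairwise far, their normalized Gram matrix would be strictly diagonally dominant and hence nonsingular, which is impossible. Thus a maximal pairwise far set has at most $N_0$ members. Assign to each $(X_i)$ a member $(X_i')$ of this set that is not far from it.

Write $\Gamma_i'=\gr(X_i')+\overline{U_i'}$. Greedily select columns of $X_i-X_i'$, each at distance more than $\eta\sqrt n$ from the span of $U_i'$ and the columns selected earlier. When no further column can be selected, let $U_i$ be the resulting span. We claim that if $h=\lceil\gamma n\rceil$ columns get selected, then $\Theta_i\ge\kappa n$.

Let $z_1,\dots,z_h$ be these columns divided by $\sqrt n$. List an orthonormal basis of $\overline{U_i'}$, then the vectors $(0,z_k)$, and then the $n$ vectors $v_j(X_i')$. The list has volume at least $\eta^h$, because each $v_j(X_i')$ is at distance at least $1$ from the span of its predecessors. Without the $(0,z_k)$, it is a basis of $\Gamma_i'$ of volume at most $a_1^n$. Hence the projections of the $(0,z_k)$ onto $\Gamma_i'^\perp$ have volume at least $\eta^ha_1^{-n}$. They are also the projections of the corresponding $h$ vectors $v_j(X_i)\in\Gamma_i$, whose volume is at most $a_1^n$. The singular values of the projection $\Gamma_i\to\Gamma_i'^\perp$ are the sines of the principal angles. So the $h$ largest sines have product at least $\eta^ha_1^{-2n}$. The inequality of arithmetic and geometric means gives $\Theta_i\ge h\eta^2a_1^{-4n/h}\ge\kappa n$, as claimed.

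At most $\gamma M$ indices have $\Theta_i\ge\kappa n$. Therefore at most $2\gamma Mn$ columns are selected in total. Since $\dim U_i'=\dim(V_i\cap T_i)$, the dimension bound follows. A class is specified by the group, the member $(X_i')$, and the positions and contents of the selected columns of the $X_i$. The number of classes is at most $8^{nM}N_02^{nM}Q^{2\gamma Mn^2}\le Q^{4\gamma Mn^2}$.
\end{proof}

\subsection{From Approximate to Exact Relations}
In the next lemma it is essential that $\eta$ does not depend on $N$. The reverse Minkowski theorem \cite{RSD} gives conclusions of this kind with losses that grow with $N$. Our proof follows the idea of descent modulo $2$ that Green, Manners and Tao \cite{GMT} used to derive the weak polynomial Freiman--Ruzsa theorem over $\ZZ$.

\begin{lem}\label{round}
For $a\ge1$ and $\gamma\in(0,\frac12)$, there is $\eta>0$ with $\log(1/\eta)=O_a(\gamma^{-4})$ such that the following holds for every $N$. Let $U$ be a subspace of $\CC^N$. Let $(z,w)$ be a pair of random variables such that $z\in\ZZ^N$, $\|z\|_\infty\le a$, and $z$ is always within $\eta\sqrt N$ of $U$. Then some subgroup $\Lambda\le\ZZ^N$ satisfies
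$$\rank\,\Lambda\le\dim U+\gamma N,\qquad\HH(z\bmod\Lambda\mid w)\le\gamma N.$$
\end{lem}
\begin{proof}
\emph{Step 1: the choice of $\Lambda$.} Let $k_1$ be the least positive integer for which $\beta:=(49/48)^{k_1}\ge(k_1+\log(2a+1))/\gamma$. Then $k_1=O_a(\log(1/\gamma))$ and $\beta=O_a(k_1/\gamma)$. For independent copies $(z_j,w_j)$ of $(z,w)$, put
$$f_i(\Lambda)=\HH(z_1+\dots+z_{2^i}\bmod\Lambda\mid w_1,\dots,w_{2^i}).$$
Call $\Lambda$ \emph{admissible} if $f_{k_1}(\Lambda)\ge\beta f_0(\Lambda)$. The group $\ZZ^N$ is admissible. Since $f_{k_1}(\Lambda)\le N(k_1+\log(2a+1))$, every admissible $\Lambda$ has $f_0(\Lambda)\le\gamma N$.

The function $f_0$ takes finitely many values. Choose an admissible $\Lambda$ that maximizes it. Replace $\Lambda$ by the subgroup generated by those differences $z-z'\in\Lambda$ for which $(z,w)$ and $(z',w)$ both have positive probability for some $w$. This keeps $f_0$ unchanged and does not decrease $f_{k_1}$. It remains to bound $s=\rank\,\Lambda$.

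Let $\omega=(w,z\bmod\Lambda)$, and let $z_0(\omega)$ be a fixed representative of the coset. Put $G=\Lambda/2\Lambda\cong\F_2^s$ and $\xi=z-z_0(\omega)\bmod2\Lambda$. For $F\le G$, put
$$h_i(F)=\HH(\xi_1+\dots+\xi_{2^i}\bmod F\mid\omega_1,\dots,\omega_{2^i}).$$
This is nondecreasing in $i$ and nonincreasing in $F$. Let $F\ne G$, and let $\Lambda'$ be its preimage in $\Lambda$. One of the generating differences lies outside $\Lambda'$, so $h_0(F)>0$. The chain rule gives
$$f_0(\Lambda')=f_0(\Lambda)+h_0(F),\qquad f_{k_1}(\Lambda')\ge f_{k_1}(\Lambda)+h_{k_1}(F).$$
By maximality, $\Lambda'$ is not admissible. Hence
\begin{equation}\label{slow}
h_{k_1}(F)<\beta h_0(F)\qquad\mbox{for all }F\ne G.
\end{equation}

\emph{Step 2: every quotient of $G$ carries entropy.} We claim that
\begin{equation}\label{spread}
\log|G/F|\le3k_1\beta\,h_0(F)\qquad\mbox{for all }F\le G.
\end{equation}
If $F\ne G$, then (\ref{slow}) gives an index $i<k_1$ with $h_{i+1}(F)-h_i(F)<h_i(F)/48$. Apply Lemma \ref{pfr} in $G/F$ to the sum of $2^i$ copies of $\xi$. We obtain $F'\supseteq F$ with
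$$h_i(F')\le\tfrac12h_i(F),\qquad\log|F'/F|\le\tfrac32h_i(F).$$
In particular $F'\ne F$. Repeat this until $G$ is reached. The quantity $h_i$ never increases, and it is at least halved whenever the index $i$ is used. So the steps that use $i$ contribute at most $3h_i(F)\le3\beta h_0(F)$ to $\log|G/F|$. Summing over $i<k_1$ proves (\ref{spread}).

\emph{Step 3: short sums almost fill $G$.} Let $k_2=\lceil48(1+3k_1\beta)/\gamma\rceil$. As $0\le h_i(0)\le N$, some $i<k_2$ has $h_{i+1}(0)-h_i(0)\le N/k_2$. Lemma \ref{pfr} gives $F$ with $h_0(F)\le h_i(F)\le24N/k_2$ and $\log|F|\le h_i(0)+24N/k_2$. By (\ref{spread}),
\begin{equation}\label{fill}
s=\log|F|+\log|G/F|\le h_i(0)+\gamma N/2.
\end{equation}

\emph{Step 4: comparison with $U$.} Put $a_2=\frac12\log(2\pi e(a^2+2))$, $k_3=\lceil2(k_2+a_2)/\gamma\rceil$ and $\eta=2^{-k_2-k_3}$. Then $\log(1/\eta)=O_a(\gamma^{-4})$. Let $Z=\sum_{j=0}^{k_3-1}2^jZ_j$, where the $Z_j$ are independent and each is a sum of $2^i$ independent copies of $z$. For independent $\lambda,\lambda'\in\Lambda$, we have
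$$\HH(\lambda+2\lambda')\ge\HH(\lambda\bmod2\Lambda)+\HH(\lambda+2\lambda'\mid\lambda)=\HH(\lambda\bmod2\Lambda)+\HH(\lambda').$$
Conditioning on all copies of $\omega$ and applying this repeatedly, we get $\HH(Z)\ge k_3h_i(0)$.

On the other hand, $\|Z\|\le a\sqrt N/\eta$, and $Z$ is within $\sqrt N$ of $U$. Let $\Pi$ be the Hermitian operator that equals $\eta$ on $U$ and $1$ on $U^\perp$. The positive definite matrix $\Pi(\EE ZZ^T+I)\Pi$ has trace at most $(a^2+2)N$, so its determinant is at most $(a^2+2)^N$. Now (\ref{gauss}) gives $\HH(Z)\le(k_2+k_3)\dim U+a_2N$. Thus $h_i(0)\le\dim U+\gamma N/2$, and (\ref{fill}) yields the bound on $s$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
It suffices to prove the bound with $7\epsilon$ in place of $\epsilon$. Assume that there is at least one tuple to be counted. Let $\bX=(X_l)$ be uniform among these tuples, and fix a suitable $(Y_l)\in\mathcal Y$ for each of them. We bound $\HH_Q(\bX)$.

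\emph{Step 1: the initial information.} For a subspace $V\subseteq\CC^n$, let $Q^{\phi(V)}$ be the largest number of points of $\A^n$ in a coset of $V$. Among the subspaces containing $\col(X_l-Y_l)$, let $V_l^*$ maximize $\phi(V)-\epsilon^{-1}\dim V$, and put $d_l=\phi(V_l^*)$. Since $0\le\phi\le n$, we have $\dim V_l^*\le r+\epsilon n$. By maximality, every subspace $T$ satisfies
\begin{equation}\label{stable}
\phi(T)\le\phi(T+V_l^*)\le d_l+\epsilon^{-1}\big(\dim T-\dim(T\cap V_l^*)\big).
\end{equation}

Choose a coset of $V_l^*$ with $Q^{d_l}$ points of $\A^n$. Given $\bX$, and independently for each $l$, let $Z_l$ be a matrix whose $n$ columns are independent uniform samples of these points. Let $S_l\subseteq V_l^*$ be spanned by the differences of the columns of $Z_l$, and put $s_l=\dim S_l$. Then $\rank\,Z_l\le s_l+1$. Conditioning on $s_l$ and using Proposition \ref{lowrank}, we get $\HH_Q(Z_l)\le n\EE s_l+2\epsilon n^2$. For $\bZ=(Z_l)$, it follows that
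$$\HH_Q(\bX)-\HH_Q(\bX\mid\bZ)=\HH_Q(\bZ)-\HH_Q(\bZ\mid\bX)\le\sum_l\big(n\EE s_l-n\EE d_l+2\epsilon n^2\big).$$
Put $V_l=S_l+\col(X_l-Y_l)\subseteq V_l^*$. Choose a set $J_l$ of at most $r+\epsilon n-s_l$ indices such that $S_l$ and the corresponding columns of $X_l-Y_l$ span $V_l$. Let $W_0$ consist of $\bZ$, the sets $J_l$, and the columns of $X_l$ indexed by $J_l$. Given $\bZ$, these sets and columns have $Q$-ary entropy at most $\sum_l\big(n+n(r+\epsilon n-\EE s_l)\big)$. Hence
\begin{equation}\label{initial}
\HH_Q(\bX)\le L(rn+4\epsilon n^2)-n\sum_l\EE d_l+\HH_Q(\bX\mid W_0).
\end{equation}

\emph{Step 2: one round.} We construct functions $W_1,W_2,\dots$ of $(\bX,\bZ)$, each of which determines its predecessor. The variable $W_k$ will determine subspaces $T_l^k\subseteq\CC^n$ together with $X_l\bmod T_l^k$. We start with $T_l^0=\CC^n$, and we will ensure that
\begin{equation}\label{rounds}
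\HH_Q(W_{k+1}\mid W_k)\le\epsilon^3Ln^2,\qquad\sum_l\dim T_l^{k+1}\le\sum_l\dim(V_l\cap T_l^k)+\epsilon^3Ln.
\end{equation}

Let $\sigma$ range over $g$ field automorphisms of $\CC$ that extend the $g$ embeddings of $K$. Applied entrywise, they preserve dimensions, sums and intersections of subspaces. A $\ZZ$-basis $\theta_1,\dots,\theta_g$ of $\mathcal O$ identifies $\mathcal O^n$ with $\ZZ^{gn}$. The map $x\mapsto(x^\sigma)_\sigma$ extends to a linear isomorphism $\iota:\CC^{gn}\to(\CC^n)^g$. It consists of $n$ copies of a fixed $g\times g$ matrix, so $\|\iota^{-1}\|=O(1)$. Let $a\ge1$ bound the moduli of all conjugates of elements of $\A$, and the moduli of the integer coordinates of all $\theta_i(x-x')$ with $x,x'\in\A$. Put $\gamma=\epsilon^3/(5g^2)$. Let $\eta_0$ be given by Lemma \ref{round}, and let $\eta$ be a sufficiently small constant multiple of $\eta_0$.

Fix a value of $W_k$. Apply Lemma \ref{cluster} with $M=gL$ to the set of possible tuples $(X_l^\sigma)_{l,\sigma}$, using the conjugates of $S_l$, $T_l^k$ and $Y_l$, and the sets $J_l$. The centers lie in the affine space $\prod_\sigma\mathcal Y^\sigma$, whose dimension is at most $c\epsilon^{15}Mn^2$. The lemma allows $\delta=\Omega(\gamma^5)=\Omega(\epsilon^{15})$, so it applies when $c$ is small. The class of $\bX$ provides matrices $X_l'$ over $\A$ and subspaces $U_{l,\sigma}$.

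Condition on this class as well, and fix $l$. Let $w=(i,j)$ be uniform in $\{1,\dots,g\}\times\{1,\dots,n\}$ and independent of $\bX$. Let $z\in\ZZ^{gn}$ be $\theta_i$ times the $j$-th column of $X_l-X_l'$. Then $z$ is within $\eta_0\sqrt{gn}$ of $\iota^{-1}(\bigoplus_\sigma U_{l,\sigma})$. Lemma \ref{round} gives a subgroup whose rational span $E\subseteq K^n$ satisfies
$$\dim_{\mathbb Q}E\le\sum_\sigma\dim U_{l,\sigma}+\gamma gn,\qquad\HH(z\bmod E\mid w)\le\gamma gn.$$
The set $\bigcap_i\theta_i^{-1}E=\{x:Kx\subseteq E\}$ is a $K$-subspace of $E$. Let $T_l^{k+1}$ be its complex span, which has dimension at most $\dim_{\mathbb Q}E/g$. By Lemma \ref{cluster},
$$\sum_l\dim T_l^{k+1}\le\frac1g\sum_{l,\sigma}\dim U_{l,\sigma}+\gamma Ln\le\sum_l\dim(V_l\cap T_l^k)+3\gamma Ln.$$
The values of $z\bmod E$ for the $gn$ choices of $w$ determine $X_l\bmod T_l^{k+1}$. So the latter has conditional entropy at most $\gamma g^2n^2$. Let $W_{k+1}$ consist of $W_k$, the class, and all $X_l\bmod T_l^{k+1}$. Then $\HH_Q(W_{k+1}\mid W_k)\le(4g+g^2)\gamma Ln^2$. This proves (\ref{rounds}).

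\emph{Step 3: stopping.} Put $e_k=\sum_l\EE\big(\dim T_l^k-\dim(V_l\cap T_l^k)\big)$. Summing the second inequality of (\ref{rounds}) over $k<k_0=\lceil\epsilon^{-2}\rceil$ gives $\sum_{k<k_0}e_k\le Ln+k_0\epsilon^3Ln$. So some $k\le\epsilon^{-2}$ has $e_k\le2\epsilon^2Ln$. Given $W_k$, each column of $X_l$ lies in a known coset of $T_l^k$. By (\ref{stable}) and $V_l\subseteq V_l^*$,
$$\HH_Q(\bX\mid W_k)\le n\sum_l\EE\phi(T_l^k)\le n\sum_l\EE d_l+2\epsilon Ln^2.$$
Also $\HH_Q(W_k\mid W_0)\le\epsilon Ln^2$. Substituting these bounds into (\ref{initial}), we obtain $\HH_Q(\bX)\le L(rn+7\epsilon n^2)$, as required.\hfill$\square$

\section{Random Rank Metric Codes}
We first carry Theorem \ref{main} over to matrices of arbitrary shape. For $0<\epsilon<1$, and with $c$ as in that theorem, put
\begin{equation}\label{param}
\delta=c(\epsilon/4)^{15},\qquad\tau=\epsilon\delta/8,\qquad L_0=\lceil2/\delta\rceil.
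\end{equation}

\begin{lem}\label{tuples}
Let $0\le\rho\le1$, let $n$ be large in terms of $\A$ and $\epsilon$, and let $m\ge n$.
\begin{itemize}
\item[(1)] Every $Y\in\CC^{m\times n}$ satisfies $|B_\tau(Y,\rho n)|\le Q^{(\rho+3\epsilon/4)mn}$.
\item[(2)] At most $Q^{(\rho+3\epsilon/4)L_0mn}$ tuples in $(\A^{m\times n})^{L_0}$ lie in a common ball $B_\tau(Y,\rho n)$ for some $Y\in\CC^{m\times n}$.
\end{itemize}
\end{lem}
\begin{proof}
Let $L=1$ in case (1) and $L=L_0$ in case (2). The positions of the entry errors in the $L$ matrices can be chosen in at most $2^{2\sqrt\tau Lmn}\le Q^{\epsilon Lmn/4}$ ways. Fix them, and let $\mathcal B$ be the set of corresponding tuples.

Consider the $m$ cyclic windows of $n$ consecutive rows, taken in all $L$ matrices at once. Each position lies in $n$ windows, so a window contains at most $\tau Ln^2$ error positions on average. Hence at most $\epsilon m/4$ windows contain more than $\delta Ln^2/2$ of them. In any other window, absorb the entry errors into the centers. The centers then range over an affine space of dimension at most $\delta n^2/2$ in case (1), and at most $n^2+\delta Ln^2/2\le\delta Ln^2$ in case (2). By Theorem \ref{main}, the projection of $\mathcal B$ to such a window has size at most $Q^{(\rho+\epsilon/4)Ln^2}$. For the remaining windows we use the trivial bound $Q^{Ln^2}$. Shearer's lemma gives $|\mathcal B|\le Q^{(\rho+\epsilon/2)Lmn}$.
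\end{proof}

\begin{thm}\label{random}
Let $\A$ be a set of $Q\ge2$ algebraic numbers, let $0<R<1$ and $0<\epsilon<1-R$, and put $\rho=1-R-\epsilon$. Let $n$ be large in terms of $\A$ and $\epsilon$, and let $m\ge n$. Choose $C\subseteq\A^{m\times n}$ uniformly among the sets of size $\lfloor Q^{Rmn}\rfloor$. With probability at least $1-Q^{-mn}$,
$$|B_\tau(Y,\rho n)\cap C|<L_0\qquad\mbox{for all }Y\in\CC^{m\times n},$$
where $L_0=O(\epsilon^{-15})$ and $\tau=\Omega(\epsilon^{16})$ are given by (\ref{param}). In particular, $C$ is then $(1-R-\epsilon,O(\epsilon^{-15}))$-list decodable.
\end{thm}
\begin{proof}
A given tuple of $L_0$ distinct matrices lies in $C$ with probability at most $Q^{(R-1)L_0mn}$. By Lemma \ref{tuples}(2), the probability of failure is at most
$$Q^{(\rho+3\epsilon/4+R-1)L_0mn}=Q^{-\epsilon L_0mn/4}\le Q^{-mn}.\qedhere$$
\end{proof}

\begin{rem}\label{noise}
The rank condition must be exact when the size of the errors is unrestricted. In any code $C$, at least $|C|Q^{-(m-r)(n-r)}$ codewords share the same lower right $(m-r)\times(n-r)$ block $X_{22}$. Let $Y_t$ be block diagonal with blocks $-tI_r$ and $X_{22}$. For each of these codewords and large $t$,
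$$X-Y_t=\begin{pmatrix}X_{11}+tI_r&X_{12}\\X_{21}&0\end{pmatrix}$$
acquires rank $r$ when its zero block is replaced by $X_{21}(X_{11}+tI_r)^{-1}X_{12}$. This correction tends to zero as $t\to\infty$. So if arbitrarily small noise on all entries is allowed in addition, the barrier $(1-\rho)(1-b\rho)$ of \cite{Ding} returns.
\end{rem}

\begin{rem}
Take $\A=\{\pm1\}$ and $Y=0$ in Lemma \ref{tuples}(1), and fix $0<\rho<1$. It follows that a random $n\times n$ sign matrix can be brought to rank at most $\rho n$, by replacing $o(n^2)$ entries with arbitrary complex numbers, with probability $2^{-(1-\rho+o(1))n^2}$. The matching lower bound comes from repeated columns. Thus, for linear corank, the rate conjectured in \cite{HKSS} holds even for matrix rigidity.
\end{rem}

When the received word lies over the constellation, Proposition \ref{singleton} is tight for every list size.

\begin{thm}\label{exact}
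Let $\A$ be a set of $Q\ge2$ algebraic numbers, and fix $L\ge1$ and $0<\rho<\frac L{L+1}$. The largest rate of a code $C\subseteq\A^{m\times n}$ with $|B(Y,\rho n)\cap C|\le L$ for all $Y\in\A^{m\times n}$ tends to $1-\frac{L+1}L\rho$ as $n\to\infty$, uniformly in $m\ge n$.
\end{thm}
\begin{proof}
The upper bound is Proposition \ref{singleton}. For the lower bound, let $\epsilon>0$ be small, put $R=1-\frac{L+1}L(\rho+\epsilon)$, and choose a random code $C$ of size $\lfloor Q^{Rmn}\rfloor$. There are $Q^{mn}$ centers. By Lemma \ref{tuples}(1), the expected number of $(L+1)$-subsets of $C$ that lie in one of their balls is at most
$$Q^{mn}\big(|C|\,Q^{(\rho+3\epsilon/4-1)mn}\big)^{L+1}\le|C|\,Q^{-(L+1)\epsilon mn/4}\le|C|/2.$$
Take a code with at most $|C|/2$ such subsets, and delete one codeword from each.
\end{proof}

\section{Random $\F_q$-linear Rank Metric Codes}
Codes over a constellation are often obtained by modulating a linear code. Suppose that $Q=q^e$, and fix any bijection $\F_q^e\to\A$. It identifies $\A^{m\times n}$ with $\F_q^{emn}$.

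\begin{defn}
A code $C\subseteq\A^{m\times n}$ is $\F_q$-linear if it is a subspace under this identification. Ranks are still computed over $\CC$.
\end{defn}

\begin{thm}\label{linear}
Let $\A,R,\epsilon,\rho,m,n$ be as in Theorem \ref{random}, with $Q=q^e$. Choose an $\F_q$-linear code $C$ of dimension $\lfloor Remn\rfloor$ uniformly at random. With probability at least $1-Q^{-mn}$, every $Y\in\CC^{m\times n}$ satisfies $|B_\tau(Y,\rho n)\cap C|\le q^{L_0-1}$. In particular, $C$ is then $(1-R-\epsilon,\exp(O(\epsilon^{-15})))$-list decodable.
\end{thm}
\begin{proof}
We use the argument of Zyablov and Pinsker \cite{ZP}, as in \cite{Ding}. A set of more than $q^{L_0-1}$ codewords contains $L_0$ codewords that are linearly independent over $\F_q$. A given independent tuple of length $L_0$ lies in $C$ with probability
$$\prod_{i=0}^{L_0-1}\frac{\max\{|C|-q^i,0\}}{Q^{mn}-q^i}\le Q^{(R-1)L_0mn}.$$
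The union bound in the proof of Theorem \ref{random} now applies without change.
\end{proof}

\section{Conclusion}
Over every finite constellation of algebraic numbers, the list decoding barrier in the rank metric is the Singleton bound $R=1-\rho$, whatever the ratio $n/m$. Random codes approach it with a list size polynomial in the inverse of the gap, against arbitrary complex received words. When the size of the constellation is a prime power, random linear codes approach it with constant list size.

Three questions remain open.
\begin{itemize}
\item[(1)] For complex received words, the optimal list size lies between $\Omega_R(1/\epsilon)$ and $O(\epsilon^{-15})$. What is its true order, and does it depend on $n/m$?
\item[(2)] The example of Remark \ref{noise} uses errors of unbounded power. What is the barrier for low rank errors of bounded power together with small noise?
\item[(3)] Are there explicit codes of square matrices over a fixed constellation that can be list decoded in polynomial time up to the radius $1-R-\epsilon$?
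\end{itemize}

\end{document}
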